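# A short proof that sparse coding on subsampled data is unique

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hillar and Sommer showed that a fixed finite set of sparse vectors identifies every dictionary satisfying the spark condition, up to permutation and scaling, with nothing assumed about the learned dictionary except its size. The known proofs first match subspaces spanned by the two dictionaries and then recover single columns by analyzing how these subspaces intersect. Here we replace that analysis with one inequality: if any of the $m$ true columns is missed at sparsity $k<m$, the learned dictionary needs at least $2m-k$ columns. The complete proof has three short steps and no auxiliary lemmas. It also determines exactly how many surplus columns a learned dictionary may have. An appendix shows that polynomially many samples suffice.

**Index Terms**—Dictionary learning, sparse coding, compressed sensing, uniqueness, pigeonhole principle

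## I. INTRODUCTION

Sparse coding [1] describes each point $\mathbf y$ of a data set as a combination $B\mathbf b$ of a few columns of a learned matrix $B$, the *dictionary*. These columns are commonly read as the hidden causes of the data. Such a reading is justified only if the data admit essentially one sparse description.

To make this precise, call a vector *$k$-sparse* if its *support*, the set of indices of its nonzero entries, has at most $k$ elements. Suppose the data are measurements $A\mathbf a_1,\dots,A\mathbf a_N$ of $k$-sparse vectors by an unknown matrix $A\in\mathbb R^{n\times m}$, where $n$ may be much smaller than $m$. As in compressed sensing [2], we assume the *spark condition*:

$$A\mathbf a=A\mathbf a'\ \text{ with }\mathbf a,\mathbf a'\ k\text{-sparse}\quad\Longrightarrow\quad \mathbf a=\mathbf a'. \tag{1}$$

Learning has succeeded when it finds $B\in\mathbb R^{n\times m}$ and $k$-sparse *codes* $\mathbf b_r$ with

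$$A\mathbf a_r=B\mathbf b_r,\qquad r=1,\dots,N. \tag{2}$$

The order and scale of the columns cannot be seen in the data. The best possible conclusion is therefore that

$$A=BPD\quad\text{and}\quad \mathbf b_r=PD\mathbf a_r,\qquad r=1,\dots,N, \tag{3}$$

for a permutation matrix $P$ and an invertible diagonal matrix $D$.

*Problem 1:* Can $\mathbf a_1,\dots,\mathbf a_N$ be chosen, independently of $A$ and $B$, so that (1) and (2) force (3)?

Hillar and Sommer [3] called this setting *adaptive compressed sampling* (ACS) and showed that the answer is yes. Their proof has two stages. The first uses Ramsey theory to match the span of any $k$ columns of $A$ with the span of some $k$ columns of $B$. The second passes from spans to single columns by taking intersections and inducting on $k$. In [4], they reduced the first stage to a pigeonhole argument with Vandermonde vectors and kept the second as their main lemma.

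The closest later work is by Garfinkle and Hillar [5], who prove a more general theorem that also allows noise. Their second stage again intersects spans, and then extracts the permutation with a counting lemma for regular hypergraphs. The earlier theorem of Aharon, Elad and Bruckstein [6] and the recent treatments [7], [8] assume a spark condition for $B$ as well, which Problem 1 does not grant.

In this note, we keep the first stage of [4] and replace the second with a direct argument. If some column of $A$ is missed, we color the columns of $B$ with the indices of the other columns of $A$. Looking at the $k$ least used colors then shows that $B$ has too many columns.

Section II states the theorem and two refinements, and Section III compares the argument with its predecessors. The proof is in Section IV, after a small example. The Appendix, which the proof does not use, reduces the number of samples.

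## II. THE ACS UNIQUENESS THEOREM

The following is the main theorem of [3], in full.

**Theorem 1 (Hillar and Sommer):** *For all positive integers $n$ and $k<m$, one can choose $k$-sparse $\mathbf a_1,\dots,\mathbf a_N\in\mathbb R^m$ so that the following holds. Whenever $A\in\mathbb R^{n\times m}$ satisfies (1), and $B\in\mathbb R^{n\times m}$ and $k$-sparse $\mathbf b_1,\dots,\mathbf b_N\in\mathbb R^m$ satisfy (2), there are a permutation matrix $P$ and an invertible diagonal matrix $D$ satisfying (3).*

*Remark 1:* The proof uses at most $k\binom mk^2$ explicit integer vectors, which is the bound of [4].

The same proof handles learned dictionaries with $p\ge m$ columns. A $p\times m$ *column permutation matrix* is one whose columns are distinct standard basis vectors.

**Theorem 2 (Surplus columns):** *Let $n$ and $k<m\le p$ be positive integers.*

*(a) If $p<2m-k$, there are $k$-sparse $\mathbf a_1,\dots,\mathbf a_N\in\mathbb R^m$ such that (1) and (2), with $B\in\mathbb R^{n\times p}$ and $k$-sparse $\mathbf b_r\in\mathbb R^p$, imply $A=BPD$ for a column permutation matrix $P$ and an invertible diagonal matrix $D$.*

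*(b) If $p\ge 2m-k$ and $k\ge2$, no choice of samples has this property. Indeed, for every $A$ satisfying (1) there is a $B\in\mathbb R^{n\times p}$ that gives a $k$-sparse code to $A\mathbf a$ for every $k$-sparse $\mathbf a$, although the first column of $A$ is not a multiple of any column of $B$.*

*Remark 2:* An extension to all $p>m$ is stated without proof as Theorem 3 of [3]. Part (b) shows that it needs the restriction $p<2m-k$ when $k\ge 2$.

With a little more work, far fewer samples are needed.

**Theorem 3 (Number of samples):** *Theorem 1 holds with*

$$N=m\cdot\min\left\{(k-1)\binom mk+1,\ \ 2nm+1\right\}.$$

*Remark 3:* The first of these two bounds is due to [5]. The second is polynomial in $n$ and $m$ and does not depend on $k$.

## III. DISCUSSION

Write $S\mapsto T(S)$ for the matching that sends $k$ columns of $A$ to $k$ columns of $B$ with the same span. The table lists what each proof uses.

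| Proof | To match spans | To match columns |
|---|---|---|
| [3] | Ramsey theorem for grids | Lemma on intersections of spans, bijectivity of $T$, independence of every $k$ columns of $B$, induction on $k$ |
| [4] | Pigeonhole | The same main lemma as [3] |
| [5], with zero noise | Pigeonhole | Lemma on intersections of spans, bounds on intersections of the sets $T(S)$, hypergraph counting lemma |
| This note | Pigeonhole | A coloring and the inequality $k+2(m-k)>m$ |

The earlier proofs must show that the sets $T(S)$ for different $S$ fit together. The proof below never compares two of them. It reaches a contradiction from a single $S$, chosen after looking at $B$.

Steps 1 and 3 of the proof come from [4] and [3], respectively, and are proved again here. The contribution is Step 2. We have not found it, the threshold $2m-k$, or the bound $m(2nm+1)$ in earlier work. A related device appears in [8], where the columns of one dictionary are expanded in the other and Hall's theorem is used to compare the sizes of two dictionaries that both satisfy spark conditions.

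*Implications for dictionary size:* In practice $m$ is unknown and is often overestimated. For $p>m$, the result of [5] guarantees recovery of a subset of the columns of $A$, whose size decreases as $p$ grows. Theorem 2 shows that, for exact data from all supports, every column is recovered with up to $m-k-1$ surplus columns. The codes need not be unique in this case, since $B$ may repeat a column.

*Implications for sample size:* The number of samples required is raised as an open problem in [3]–[5]. Polynomial bounds were known for fixed $k$ [4], [5], for complete dictionaries [9], and under restricted isometry with random coefficients [10]. Theorem 3 gives one set of polynomial size that works for every $A$ satisfying (1). It concerns exact data only, and gives neither an efficient algorithm nor the noise bounds of [5].

## IV. PROOF OF THEOREM 1

The idea is already visible when $k=2$ and $A$ is the $3\times3$ identity matrix. Suppose that each coordinate plane contains two nonzero columns of $B$, but no nonzero column lies on the first axis. Give each nonzero column the color 2 or 3, according to a coordinate in which it does not vanish. The plane of coordinates $1,2$ then holds two columns of color 2, and the plane of coordinates $1,3$ holds two of color 3. This makes four columns, and $B$ has only three.

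For the general case, let $[m]=\{1,\dots,m\}$ and let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. Write $A_i$ for the $i$th column of $A$ and $\operatorname{Span}\{A_S\}$ for the span of the columns indexed by $S$, and likewise for $B$. By (1), any $k$ columns of $A$ are linearly independent, and so are any two.

*Proof of Theorem 1:* Take as samples the vectors

$$\mathbf a(S,t)=\mathbf e_{s_1}+t\,\mathbf e_{s_2}+\dots+t^{k-1}\mathbf e_{s_k}, \tag{4}$$

for all $k$-element sets $S=\{s_1<\dots<s_k\}\subseteq[m]$ and all $t=1,\dots,(k-1)\binom mk+1$. Assume (1) and (2).

**Step 1: Each $\operatorname{Span}\{A_S\}$ has a basis consisting of $k$ columns of $B$.** Fix $S$. By the pigeonhole principle, $k$ of the samples $\mathbf a(S,t)$ have codes supported in the same $k$-element set $T$. Their images under $A$ lie in $\operatorname{Span}\{B_T\}$, and they span $\operatorname{Span}\{A_S\}$ because a Vandermonde matrix with distinct nodes is invertible. As $\operatorname{Span}\{A_S\}$ has dimension $k$, the $k$ columns of $B$ indexed by $T$ are a basis of it.

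**Step 2: Each column of $A$ is a multiple of a column of $B$.** Suppose that $A_i$ is not. If $B_j=A\mathbf c$ for a nonzero $k$-sparse $\mathbf c$, then $\mathbf c$ is unique by (1), and its support is not $\{i\}$. Color $B_j$ with any index other than $i$ in this support. Leave the remaining columns of $B$ uncolored. Thus, for every $k$-element set $S$, each nonzero column of $B$ in $\operatorname{Span}\{A_S\}$ has its color in $S$.

List the colors $1,\dots,m$ from least used to most used, starting with the unused color $i$, and let $S$ consist of the first $k$. By Step 1, at least $k$ columns have colors in $S$. Since $i$ is unused, some color in $S$ is used at least twice, and hence so is each of the $m-k$ colors outside $S$. The number of columns of $B$ is therefore at least

$$k+2(m-k)>m, \tag{5}$$

a contradiction.

**Step 3: Conclusion.** By Step 2, we may write $A_i=d_iB_{\pi(i)}$ for each $i\in[m]$. Any two columns of $A$ are independent, so every $d_i$ is nonzero and $\pi$ is injective. Hence $A=BPD$, where $P\mathbf e_i=\mathbf e_{\pi(i)}$ and $D=\operatorname{diag}(d_1,\dots,d_m)$. Finally, $A\mathbf a_r=B\mathbf b_r=A(PD)^{-1}\mathbf b_r$ and $(PD)^{-1}\mathbf b_r$ is $k$-sparse, so (1) gives $\mathbf b_r=PD\mathbf a_r$. ∎

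The slack in (5) is exactly what Theorem 2 records.

*Proof of Theorem 2:* For (a), let $t$ in (4) run up to $(k-1)\binom pk+1$, so that Step 1 applies to a matrix with $p$ columns. Step 2 still ends in a contradiction, since $k+2(m-k)=2m-k>p$. Step 3 then gives $A=BPD$.

For (b), let $J=\{2,\dots,m-k+2\}$, which lies in $[m]$ because $k\ge2$. Let $B$ have the $2m-k$ columns

$$A_2,\dots,A_m\qquad\text{and}\qquad A_1+A_j\quad(j\in J),$$

followed by zero columns as needed. By (1), $A_1$ is not a multiple of any of them.

It remains to span each $\operatorname{Span}\{A_S\}$ with $|S|=k$ by $k$ columns of $B$. This is immediate if $1\notin S$. If $1\in S$, then $S$ contains some $j\in J$, since only $k-2$ indices lie outside $\{1\}\cup J$. Replacing $A_1$ by $A_1+A_j$ then leaves the span unchanged. ∎

## APPENDIX: FEWER SAMPLES

We prove Theorem 3 by reducing first the number of sets $S$ in (4), and then the number of values of $t$. The first reduction adapts the cyclic supports and the incidence count of [5]. The second follows the familiar principle that generic tests suffice once they sufficiently outnumber the unknown parameters. See [11] for an instance, and [12] for parameter counting in dictionary learning.

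*Proof of Theorem 3:* Arrange $[m]$ in a cycle, and call a set of $k$ consecutive indices an *interval*. There are $m$ intervals, and each index lies in $k$ of them. The intervals containing an index $\ell$ have intersection $\{\ell\}$. Indeed, deleting any other index leaves a path of $m-1\ge k$ indices, which contains an interval through $\ell$.

*Fewer supports.* We claim that Step 2 needs the conclusion of Step 1 only for intervals. Suppose that $A_i$ is not a multiple of a column of $B$, and color as before. Consider the pairs $(j,S)$ in which $S$ is an interval containing the color of $B_j$. Each colored column occurs in $k$ pairs, so there are at most $mk$ pairs. By Step 1, at least $mk$ of them have $B_j\in\operatorname{Span}\{A_S\}$.

It follows that every $B_j$ has a color $\ell\ne i$ and lies in $\operatorname{Span}\{A_S\}$ for every interval $S$ containing $\ell$. By (1), the $k$-sparse $\mathbf c$ with $B_j=A\mathbf c$ is supported in all of these intervals, so $B_j$ is a multiple of $A_\ell$. Now Step 1, applied to an interval containing $i$, expresses $A_i$ as a combination of at most $k$ other columns of $A$. This contradicts (1) and proves the claim. Step 3 is unchanged, which gives the first bound.

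*Fewer values of $t$.* Fix $2nm+1$ real numbers that are algebraically independent over $\mathbb Q$; almost every choice will do. Use the samples (4) with $S$ an interval and $t$ one of these numbers. It suffices to establish Step 1 for intervals.

Given $A$ and $B$, let $K$ be the field generated over $\mathbb Q$ by their $2nm$ entries. Every algebraic extension of $K$ has transcendence degree at most $2nm$ over $\mathbb Q$. Hence one of the chosen numbers, say $t$, is transcendental over $K$.

Fix an interval $S$, and let $T$ be a $k$-element set containing the support of the code of $\mathbf a(S,t)$. If $\mathbf w\in K^n$ satisfies $\mathbf w^\top B_j=0$ for all $j\in T$, then

$$0=\mathbf w^\top A\,\mathbf a(S,t)=\sum_{h=1}^k(\mathbf w^\top A_{s_h})\,t^{h-1}.$$

The coefficients lie in $K$, so they all vanish. Since this holds for every such $\mathbf w$, linear algebra over $K$ shows that each $A_{s_h}$ is a combination of the $B_j$ with $j\in T$. Thus $\operatorname{Span}\{A_S\}\subseteq\operatorname{Span}\{B_T\}$, and Step 1 follows by comparing dimensions. ∎
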